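\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Reciprocal Contagion Games:\\ One Negative Eigenvalue Makes Precise Equilibria PPAD-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-atomic contagion game of Zhang and Kapoor, in which every member of a population picks a preventive policy and an SIR epidemic then runs its course. They compute Nash equilibria in polynomial time when the transmission matrix is symmetric of rank one, and they prove PPAD-hardness for arbitrary matrices. We determine how far their algorithmic result extends among symmetric matrices, in terms of the number of negative eigenvalues.

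For one population and a positive semidefinite matrix, we compute a $\delta$-equilibrium in time polynomial in the input length and $\log(1/\delta)$. Allowing a single negative eigenvalue makes the problem PPAD-complete for exponentially small $\delta$. With a fixed number of negative eigenvalues, bounded entries and a fixed initial infected fraction, time polynomial in $1/\delta$ is still achievable. Without a bound on the number of negative eigenvalues, the problem is PPAD-complete for inverse-polynomial $\delta$.

Both hardness results hold with linear utilities, three payment values, and all matrix entries in any fixed neighbourhood of a positive constant. For two uniformly mixing populations, exponentially small $\delta$ is PPAD-hard even with a positive definite matrix.
\end{abstract}

\section{Introduction}

In a contagion game, people choose among precautions such as masking or working from home. Each policy has a payment, which is earned by those of its followers who escape infection. The chance of escaping depends on everybody's choices through the SIR process \cite{KM}. Non-atomic games of this kind were studied for vaccination in \cite{BE}. We use the model with many interacting policies due to Zhang and Kapoor \cite{ZK}.

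Their complexity results lie at two extremes. Equilibrium is PPAD-hard for an arbitrary transmission matrix $\beta$. It can be computed in polynomial time in the uniform case $\beta_{i,j}=\kappa_i\kappa_j\beta_0$, both for one population and over a uniform network. Between the extremes lie the symmetric matrices, for which a contact is equally dangerous in both directions. We call these games \emph{reciprocal}.

One might expect reciprocity to rule out PPAD-hardness. The reduction of \cite{ZK} uses equal payments, and the equilibria are then the symmetric equilibria of the two-player game with payoff matrix $-\beta$. For symmetric $\beta$ this is a common-payoff game. Ghosh and Hollender \cite{GH} show that finding its symmetric equilibria is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and note that gradient descent approximates them in time polynomial in $1/\delta$.

We show that three payment values change this picture. Reciprocal games become PPAD-hard at inverse-polynomial precision. At exponential precision, one negative eigenvalue is enough. This threshold is exact, since we give a polynomial algorithm for every positive semidefinite matrix in the one-population model.

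Our proofs build on several earlier ideas. Mehta \cite{Mehta} showed that piecewise-linear fixed points are PPAD-hard in two dimensions, and used this for games of constant rank. We simulate circuits with the quadratic gadget and backpropagation argument of Fearnley, Goldberg, Hollender and Savani \cite{FGHS}, and we encode box constraints as in \cite{GH}. Those two papers prove CLS-hardness. Quadratic min-max problems were recently shown to be PPAD-hard \cite{APSY,BCCH}, but there the variables form two teams with opposite objectives. In a reciprocal game all costs are partial derivatives of a single quadratic, so the hardness needs a different source.

Our use of fast oscillations is inspired by convex integration \cite{Gromov}. The inverse-polynomial result also adapts planar embeddings \cite{CD}, snake embeddings \cite{CDT}, averaging \cite{DGP}, and the use of computation traces to reduce depth \cite{Rub}. The algorithms use bisection over a parametric program, as in \cite{AGMS}, and a grid over the concave directions, as in \cite{Vav}.

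\section{Models and Results: The Reciprocal Contagion Game}

There are $n$ policies, and a mass $\phi_i$ of people follows policy $i$. A fraction $\epsilon\in(0,1)$ of each group is infectious at the start, and the rest is susceptible. The epidemic obeys
\[
\dot S_i=-S_i\sum_j\beta_{i,j}I_j,\qquad \dot I_i=-\dot S_i-\gamma I_i,\qquad \dot R_i=\gamma I_i .
\]
Put $B=\beta/\gamma$ and $a(x)=1-(1-\epsilon)e^{-x}$. Let $y_i=R_i(\infty)$ be the mass of group $i$ that is ever infected. Integrating the first equation gives the final size relation
\begin{equation}\label{eq:final}
x=By,\qquad y_i=\phi_i\,a(x_i).
\end{equation}
We call $x_i$ the \emph{exposure} of policy $i$. A follower of $i$ escapes infection with probability $1-a(x_i)$, which is defined even if $\phi_i=0$.

\subsection{Models}

Throughout, $B$ is symmetric with non-negative entries, and all inputs are rationals written in binary.

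\medskip\noindent\textbf{Model A: Reciprocal Policy Sets.}
There is one population, so $\sum_i\phi_i=1$. This is Model A1 of \cite{ZK} with symmetric $\beta$. The uniform and separable models of that paper are positive semidefinite special cases.

\medskip\noindent\textbf{Model B: Reciprocal Policy Sets over a Uniform Network.}
There are $m$ nodes. Node $v$ has a unit population with profile $\phi^v$ and its own payments. This is the network model of \cite{ZK} with every $\alpha_{v,u}=1$. Exposures then do not depend on the node, and \eqref{eq:final} holds with $\phi=\sum_v\phi^v$. Model A is the case $m=1$.

\medskip\noindent\textbf{Game Strategies and Utilities.}
At a given node, a policy with payment $p_i\ge0$ has utility $U_i=p_i(1-a(x_i))^d$, where $0<d\le1$. Utilities are \emph{linear} if $d=1$. For $0<\delta\le 1$, a profile is a \emph{$\delta$-equilibrium} if at every node each policy $i$ in use satisfies $U_i\ge e^{-\delta}U_j$ for all $j$.

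We assume that each node has a positive payment, so policies that pay zero there can be ignored. For the others define the \emph{cost}
\[
C_i=x_i-c_i,\qquad c_i=(\ln p_i)/d .
\]
The inequality $C_i\le C_j+\delta$ implies $U_i\ge e^{-\delta}U_j$, and the two are equivalent for linear utilities.

For the hardness results, fix any rationals $R_0>\eta>0$ and $\epsilon\in(0,1)$. A game in Model A with this $\epsilon$ is \emph{nearly homogeneous} if its utilities are linear, $|B_{ij}-R_0|\le\eta$ for all $i,j$, and its payments lie in $\{1/p,1,p\}$ for some $p\in(1,1+\eta]$.

\subsection*{Results and Techniques:}
\begin{itemize}
\item In \textbf{Model A}, computing a $\delta$-equilibrium with $\delta$ given in binary is PPAD-complete for nearly homogeneous games with at most one negative eigenvalue (\textbf{Theorem \ref{thm:one}}). Costs form a gradient in the variables $y$, but the constraint $\sum_i\phi_i=1$ is nonlinear in $y$. With three payments we turn this constraint into one feedback wire around a quadratic program. An oscillating objective lets that wire and one non-convex variable solve a planar fixed point problem.

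\item Without the restriction on eigenvalues, nearly homogeneous games are PPAD-complete for $\delta=n^{-O(1)}$ (\textbf{Theorem \ref{thm:poly}}). The additional non-convex variables store a position on an exponentially long curve.

\item In \textbf{Model A} with positive semidefinite $B$, a $\delta$-equilibrium can be computed in time polynomial in the input length and $\log(1/\delta)$. With $k$ negative eigenvalues, bounded entries and fixed $\epsilon$, it takes $(2n/\delta)^{O(k+1)}$ convex programs (\textbf{Theorem \ref{thm:alg}}). Unless PPAD is solvable in polynomial time, Theorem \ref{thm:one} therefore cannot be strengthened to zero negative eigenvalues or to inverse-polynomial $\delta$.

\item In \textbf{Model B}, with $\delta$ given in binary, the problem is PPAD-complete for two nodes and positive definite $B$ (\textbf{Theorem \ref{thm:net}}).
\end{itemize}
We make no hardness claim for constant $\delta$, and we leave open the case of two payment values. Three lemmas are proved in the appendix.

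\section{Hardness of Nash Equilibrium in Reciprocal Policy Sets}

\subsection{Final Size and Membership in PPAD}

For $\phi\ge0$ define $G_\phi(r)_i=a(\sum_jB_{ij}\phi_jr_j)$. By \eqref{eq:final}, the vector $r^*$ with $r_i^*=a(x_i)$ is a fixed point of $G_\phi$.

\begin{lemma}\label{lm:stable}
Every $r\in[\epsilon,1]^n$ satisfies $\|r-r^*\|_\infty\le\epsilon^{-2}\|r-G_\phi(r)\|_\infty$. Moreover, $j$ iterations of $G_\phi$ from the all-ones vector approximate $r^*$ within $(1-\epsilon)^j/\epsilon$.
\end{lemma}

In particular, costs are Lipschitz functions of $\phi$. Put $\tilde C_i=\sum_jB_{ij}\phi_jr_j-c_i$, and let $\Pi$ be Euclidean projection onto the simplex, applied separately at each node. The map
\[
(\phi,r)\mapsto\big(\Pi(\phi-\tilde C),\,G_\phi(r)\big)
\]
has an at most exponential Lipschitz constant and can be approximated to any number of bits in polynomial time. Finding a point that it moves by at most $\varrho$, with $\varrho$ in binary, is therefore in PPAD \cite{Pap,EY}. At such a point, every policy $i$ used by $\phi'=\Pi(\phi-\tilde C)$ has $\tilde C_i\le\min_j\tilde C_j+2\varrho$. By \textbf{Lemma \ref{lm:stable}}, $\phi'$ is a $\delta$-equilibrium for a suitable $\varrho$ of polynomial bit length. So all our problems lie in PPAD, and only hardness remains to be shown.

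\subsection{Simulating a Circuit by a Contagion Game}

\noindent\textbf{Preliminaries:}
Write $[b]_+=\max(b,0)$, and let $\clip$ be projection onto $[0,1]$. A \emph{circuit} consists of gates $u_j=[b_j]_+$, where $b_j$ is an affine function of the inputs and of gates of smaller depth. A \emph{wire} is any affine function of inputs and gates. Maxima, minima, $\clip$ and the median $\med$ of three wires take constant depth. Our circuits have polynomial size, and their coefficients have polynomial bit length.

We run the same reduction in two regimes. Let $n_0$ be the size of the instance we reduce from.
\begin{itemize}
\item In the \emph{exponential regime}, a number is \emph{moderate} if its magnitude is at most $2^{\mathrm{poly}(n_0)}$.
\item In the \emph{polynomial regime}, it is moderate if its magnitude is at most $\mathrm{poly}(n_0)$, and all circuits must have constant depth.
\end{itemize}
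Coefficients are moderate, and hence so are the wires on bounded inputs. Every parameter that we choose ``large'' is moderate, and every one that we choose ``small'' has a moderate inverse. The letter $L$ denotes a moderate bound, which may change from line to line. We say that an equilibrium \emph{yields} a real vector if that vector can be approximated from it to any number of bits in polynomial time.

A point $\xi\in[0,1]^N$ is \emph{$\sigma$-stationary} for a vector $g$ if
\[
\xi_j>0\implies g_j\le\sigma,\qquad \xi_j<1\implies g_j\ge-\sigma\qquad\text{for all }j.
\]

\begin{lemma}\label{lm:embed}
Let $m\in\{1,2\}$. There is a constant $T\ge1$ with the following property. Let $Q(t,\xi)$ be a quadratic polynomial with moderate coefficients in $t\in\mathbb R^m$ and $\xi\in\mathbb R^N$, where $N\ge m$. Let $\mu,\sigma\in(0,1)$ have moderate inverses. Suppose that the Hessian of $Q$ in all but $k$ of the variables $\xi_j$ is at least $\mu I$.

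Then one can construct in polynomial time a small $\delta$ and an $m$-node game with linear utilities, whose matrix has at most $k$ non-positive eigenvalues, such that every $\delta$-equilibrium yields $(t,\xi)\in[-T,T]^m\times[0,1]^N$ satisfying:
\begin{enumerate}
\item[(i)] $\xi$ is $\sigma$-stationary for $\nabla_\xi Q(t,\xi)$;
\item[(ii)] for $v\le m$, if $\xi_v\ge1/3$ then $t_v\le0$, and if $\xi_v\le1/6$ then $t_v\ge1$.
\end{enumerate}
For $m=1$ the game is nearly homogeneous.
\end{lemma}

\begin{proof}
\emph{Constants.} Let $K=\eta/2$ and $w=1/a$. Since $a$ is positive and strictly concave on $[0,\infty)$, the function $w$ is strictly convex there. For $c>0$ put $Z_*=c/K$ and
\begin{align*}
H(M,\xi)={}&Mw(R_0M)+Z_*\big[w(R_0M+c)-w(R_0M)\big]\\
&+Z_*\xi\big[w(R_0M+c)-2w(R_0M)+w(R_0M-c)\big],
\end{align*}
where $(M,\xi)\in[\epsilon,1]\times[0,2]$. The last bracket is positive, so $H$ is strictly increasing in $\xi$. This second difference is the reason for using three payments.

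Concavity gives $a(x)-xa'(x)\ge\epsilon$, so $Mw(R_0M)$ has derivative at least $\epsilon$. It is below $1$ at $M=\epsilon$ and above $1$ at $M=1$. We can therefore fix $c$ so small that $H$ is strictly increasing in $M$ and $H(M_*,1/4)=1$ for some $M_*\in(\epsilon,1)$. We also require that $p=e^c$ is rational, $p\le1+\eta$, $c<R_0\epsilon$ and $Z_*<\epsilon/8$.

By continuity there are $M_-<M_*<M_+$ with
\begin{equation}\label{eq:gap}
H(M_-,1/3)>1>H(M_+,1/6).
\end{equation}
Fix rationals $A>0$ and $A'$ with $AM_-/Z_*+A'<0$ and $AM_+/Z_*+A'>1$. These constants, and those hidden by $O(\cdot)$ below, depend only on $R_0,\eta,\epsilon$.

\smallskip\emph{The game.} The policies form $m$ blocks. Block $v$ contains three policies $v^0,v^+,v^-$. Block $1$ also contains \emph{ordinary} policies $j$ for $m<j\le N$ and $j'$ for $1\le j\le N$. Let $s_i=\pm1$ for $i=v^\pm$, and $s_i=0$ otherwise. Node $v$ pays $p^{s_i}$ for a policy $i$ in block $v$, and zero for any other policy.

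Let $M_v$ be the sum of $y_i$ over block $v$. Let $Z_v=y_{v^+}-y_{v^-}$ and $Z=Z_1$. Define
\[
t_v=\frac{AM_v}{Z}+A',\quad \xi_v=\frac{y_{v^-}}{Z}\ \ (v\le m),\qquad \xi_j=\frac{Ny_j}{Z}\ \ (j>m),\qquad \xi'_j=\frac{Ny_{j'}}{Z}.
\]
Put $\Delta_j=\xi_j+\xi_j'-1$ and $J=Q(t,\xi)+\frac\Gamma2\sum_j\Delta_j^2$. Then $Z^2J$ is a homogeneous quadratic polynomial in $y$, so we may define the symmetric matrix $B$ by
\[
\tfrac12y^TBy=\tfrac12\sum_v\big(R_0M_v^2+KZ_v^2\big)+\tfrac\lambda2\Big(\sum_vM_v\Big)^2+\lambda'Z^2J .
\]
We choose $\Gamma$ large, and then $\lambda,\lambda',\delta$ small in this order. We require that the last term change each entry of $B$ by at most $\lambda$. Then $B$ is non-negative. For $m=1$ its entries are within $K+2\lambda\le\eta$ of $R_0$.

\smallskip\emph{Eigenvalues.} The vectors $Y=(M_v,Z_v)_v$, $Z\xi$ and $Z\Delta$ together form linear coordinates on $\mathbb R^n$. Consider the subspace on which the $k$ exceptional coordinates of $Z\xi$ vanish. There,
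\[
y^TBy\ge K\|Y\|^2+\lambda'\big(\mu\|Z\xi\|^2-L\|Y\|\|Z\xi\|-L\|Y\|^2+\Gamma\|Z\Delta\|^2\big).
\]
This is positive definite if $\lambda'(L+L^2/\mu)<K$. Hence $B$ has at most $k$ non-positive eigenvalues.

\smallskip\emph{The value of $Z_v$.} Take a $\delta$-equilibrium. Only node $v$ uses block $v$, so $M_v\in[\epsilon,1]$. A policy $i$ in this block has cost
\[
C_i=R_0M_v+s_i(KZ_v-c)\pm2m\lambda .
\]
If $KZ_v-c>4m\lambda+\delta$, then $v^+$ is unused and $Z_v\le0$, a contradiction. If $KZ_v-c<-4m\lambda-\delta$, then only $v^+$ is used and $Z_v\ge\epsilon>Z_*$, again a contradiction. Therefore
\begin{equation}\label{eq:pin}
Z_v=Z_*+O(\lambda+\delta),\qquad x_i=R_0M_v+cs_i+O(\lambda+\delta).
\end{equation}
In particular $Z\ge Z_*/2$. So $|t_v|$ is at most a constant $T$, and $0\le\xi_j,\xi'_j\le2N/Z_*$. On this region the first and second derivatives of $Q$ are bounded by some $L$ independent of $\Gamma$.

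\smallskip\emph{Proof of (i).} The cost vector is the gradient of $\frac12y^TBy-c\sum_vZ_v$. Consider the directions $e_i-e_{1^0}$ for ordinary $i$, and $e_{v^-}+e_{v^+}-2e_{v^0}$. Each one preserves all $M_v$ and $Z_v$, and increases exactly one of the variables $\xi_j,\xi'_j$. Its inner product with the cost vector equals the corresponding partial derivative of $J$ times $\lambda'ZN$ or $\lambda'Z$.

If that variable is positive, the policies with positive coefficients in the direction are in use. For $v^+$ this follows from $Z_v>0$. The inner product is then at most $2\delta$. Taking $\delta\le\lambda'Z_*\sigma/12$, we obtain
\begin{equation}\label{eq:up}
\xi_j>0\implies\partial_jQ+\Gamma\Delta_j\le\sigma/3,\qquad \xi'_j>0\implies\Gamma\Delta_j\le\sigma/3 .
\end{equation}
Thus $\Delta_j\le(L+1)/\Gamma\le1$ for all $j$. It follows that the ordinary policies have total $y$ at most $2Z$, that $y_{v^-}\le2Z$, and that $y_{v^+}\le2Z+Z_v$. Hence $y_{v^0}\ge\epsilon-7Z_*-O(\lambda+\delta)>0$.

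Since every $v^0$ is in use, each inner product is also at least $-2\delta$. This gives
\begin{equation}\label{eq:down}
\partial_jQ+\Gamma\Delta_j\ge-\sigma/3,\qquad\Gamma\Delta_j\ge-\sigma/3 .
\end{equation}
If $\xi_j>0$, then \eqref{eq:up} and \eqref{eq:down} give $\partial_jQ\le2\sigma/3$. If $\xi_j<1$, then $\xi'_j>0$ or $\Delta_j<0$. In both cases $\Gamma\Delta_j\le\sigma/3$, so $\partial_jQ\ge-2\sigma/3$. We output $t$ and $\clip(\xi)$, which \textbf{Lemma \ref{lm:stable}} lets us approximate. Clipping moves each coordinate by at most $(L+1)/\Gamma$, so (i) holds for large $\Gamma$.

\smallskip\emph{Proof of (ii).} Node $v$ has unit population. By \eqref{eq:final} and \eqref{eq:pin},
\[
1=\sum_{i\text{ in block }v}y_iw(x_i)=H(M_v,\xi_v)+O(\lambda+\delta).
\]
By \eqref{eq:gap} and monotonicity, $\xi_v\ge1/3$ forces $M_v<M_-$, and $\xi_v\le1/6$ forces $M_v>M_+$. The choice of $A$ and $A'$, together with \eqref{eq:pin}, gives (ii).
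\end{proof}

We next replace the quadratic program by a circuit with inputs $(t,z)$. Give each gate a \emph{slope} $\theta_j\in[0,1]$. The slopes are \emph{$\omega$-admissible} at $(t,z)$ if $\theta_j=1$ whenever $b_j>\omega$, and $\theta_j=0$ whenever $b_j<-\omega$. The \emph{formal derivative} with respect to an input is computed by the usual rules, with $\dot u_j=\theta_j\dot b_j$ at each gate. Formal derivatives of wires are moderate, uniformly in the slopes.

\begin{lemma}\label{lm:circuit}
Let $m\in\{1,2\}$, and let a circuit have inputs $(t,z)\in[-T,T]^m\times[0,1]^k$. Let $\ell_1,\dots,\ell_m$ be wires, let $P$ be a quadratic polynomial in the wires with moderate coefficients, and let $\omega>0$ have a moderate inverse. The construction of Lemma \ref{lm:embed} gives a game with at most $k$ non-positive eigenvalues in which every $\delta$-equilibrium yields $(t,z)$ satisfying:
\begin{enumerate}
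\item[(i)] for some $\omega$-admissible slopes, $z$ is $\omega$-stationary for the formal gradient of $P$ in $z$;
\item[(ii)] if $\ell_v\ge1$ then $t_v\le0$, and if $\ell_v\le-1$ then $t_v\ge1$.
\end{enumerate}
\end{lemma}

\subsection{PPAD-hardness with One Negative Eigenvalue}\label{sec:one}

Let $m=1$. The input $t$ responds to an arbitrary wire, while $z$ can only follow a gradient. We now make one coordinate $s$ of $z$ behave like a second freely controlled input.

Write $z=(s,\zeta)$ with $\zeta\in[0,1]^{k-1}$. The vector $\zeta$ is needed only in Section \ref{sec:poly}, and it is empty when $k=1$. Given wires $h_i$ computed from $(t,s)$ alone, put
\[
E=\sum_i\zeta_i(1-\zeta_i-h_i).
\]
Call $(t,s,\zeta)$ \emph{settled} if $\zeta$ is $0.01$-stationary for $\nabla_\zeta E$. If $k=1$, every point is settled.

\begin{lemma}\label{lm:osc}
Let $\Lambda>0$ be moderate, and let $f_1,f_2$ be wires with $|f_2|\le\Lambda$ on $[-T,T]\times[0,1]^k$. Suppose that at settled points
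\[
t\le0\Rightarrow f_1\le-\tfrac\Lambda3,\qquad t\ge1\Rightarrow f_1\ge\tfrac\Lambda3,\qquad s=0\Rightarrow f_2\le0,\qquad s=1\Rightarrow f_2\ge0 .
\]
Then one can construct in polynomial time a small $\delta$ and a nearly homogeneous game with at most $k$ negative eigenvalues, in which every $\delta$-equilibrium yields a settled point with $|f_1|,|f_2|\le3$.
\end{lemma}

\begin{proof}
\emph{Triangular waves.} Let $\tri(X)=\dist(X,2\mathbb Z)$ for $0\le X\le2^l$. In the exponential regime, compute it by applying $X\mapsto|X-2^j|$ for $j=l-1,\dots,1$ and then $X\mapsto1-|X-1|$, with $|b|=2[b]_+-b$. In the polynomial regime, use $\tri(X)=X+2\sum_{j=1}^{2^l}(-1)^j[X-j]_+$.

Take $\omega$-admissible slopes with $\omega\le1/16$. In both circuits every gate has $|b_j|\ge\dist(X,\mathbb Z)$, so the formal derivative is the true one when $\dist(X,\mathbb Z)>1/16$. It also always lies in $[-1,1]$. In the first circuit it is a product of numbers in $[-1,1]$. In the second, at most one slope is undetermined, so it lies between two consecutive true slopes.

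For a large $W$, put $X=Ws$ and
\[
\psi_1=\tri(X),\qquad\psi_2=\tfrac12\tri(2X+\tfrac12),\qquad\psi_3=\tri(X+\tfrac12)-\tfrac12 .
\]
Then $|\psi_3|=\dist(X,\mathbb Z)$, and away from the integers the sign of $\psi_3$ is the slope of $\tri$ at $X$.

\smallskip\emph{The circuit.} Let $A_\pm=16\Lambda[\pm\psi_3-\frac1{16}]_+$. Apply \textbf{Lemma \ref{lm:circuit}} to
\begin{align*}
P&=\frac{6f_1\psi_1+f_2\psi_2}{W}+\iota E,\\
\ell&=6f_1-2\med(-A_+,f_2,A_+)+2\med(-A_-,f_2,A_-).
\end{align*}
First choose $\iota\le1$ so small that the formal derivative of $\iota E$ in $s$ has magnitude at most $1/2$. Then choose $W$ so large that $(6|\dot f_1|+|\dot f_2|)/W\le\iota/200$ for every input and all slopes. Set $\omega=\iota/200$.

At every point we can write $\ell=6f_1-\rho f_2$, where $|\rho|\le2$ and $\rho\psi_3\ge0$. We can take $\rho=0$ if $|\psi_3|\le1/16$, and $|\rho|=2$ if $|\psi_3|\ge1/8$. Let $W\psi_1'$ and $W\psi_2'$ be the formal derivatives of $\psi_1$ and $\psi_2$ in $s$. The key inequality is
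\begin{equation}\label{eq:key}
\psi_2'+\rho\psi_1'\ge1 .
\end{equation}
To prove it, note that $\rho\psi_1'=|\rho|$, because $\psi_1'=\sign\psi_3$ whenever $\rho\neq0$. If $|\psi_3|\le1/8$, then $2X+\frac12\in2\mathbb Z+[\frac14,\frac34]$, so $\psi_2'=1$. Otherwise $|\rho|=2$ and $\psi_2'\ge-1$.

\smallskip\emph{Equilibria.} Consider the point yielded by a $\delta$-equilibrium. The formal derivative of $P$ in $\zeta_i$ is $\iota\,\partial_iE\pm\iota/200$, so the point is settled.

If $\ell\ge1$, then $t\le0$, which gives $\ell\le-2\Lambda+2\Lambda=0$. This is impossible, and $\ell\le-1$ is excluded in the same way. Hence $|\ell|<1$.

The formal derivative of $P$ in $s$ is within $1$ of
\[
6f_1\psi_1'+f_2\psi_2'=(\psi_2'+\rho\psi_1')f_2+\ell\psi_1' .
\]
If $s>0$, stationarity and \eqref{eq:key} give $f_2\le3$. If $s=0$, then $f_2\le0$ by hypothesis. Symmetrically, $f_2\ge-3$. Finally $6|f_1|\le|\ell|+2|f_2|\le7$.
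\end{proof}

We use the following result of Mehta \cite[Theorem 14 of the arXiv version]{Mehta}: it is PPAD-hard to find an exact fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for maximum, addition and multiplication by a rational. Given $F$, define on $\mathbb R^2$
\begin{equation}\label{eq:field}
\hat F(X)=\tfrac13\big(\mathbf 1+F(\clip(3X-\mathbf 1))\big),\qquad f(X)=\Lambda\big(X-\hat F(X)\big).
\end{equation}
The range of $\hat F$ lies in $[\frac13,\frac23]^2$. So each fixed point $X$ of $\hat F$ gives the fixed point $3X-\mathbf 1$ of $F$. Also, $f_v\le-\Lambda/3$ when $X_v\le0$, and $f_v\ge\Lambda/3$ when $X_v\ge1$.

For a suitable $\Lambda=2^{\mathrm{poly}(n_0)}$, any rational $X$ with $\|f(X)\|_\infty\le4$ can be rounded to an exact fixed point. To do so, fix the signs of all gates as they are at $X$, and minimize $\|X'-\hat F(X')\|_\infty$ over the resulting closed polyhedron. This is a linear program. Its value is at most $4/\Lambda$, and its bit length is bounded by a polynomial independent of $\Lambda$. The value is therefore zero.

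Applying \textbf{Lemma \ref{lm:osc}} to $f(t,s)$ in the exponential regime, with $k=1$, completes the reduction.

\begin{theorem}\label{thm:one}
Fix rationals $R_0>\eta>0$ and $\epsilon\in(0,1)$. Computing a $\delta$-equilibrium, with $\delta$ given in binary, is PPAD-complete for nearly homogeneous games whose symmetric matrix has at most one negative eigenvalue.
\end{theorem}

\subsection{PPAD-hardness at Inverse-Polynomial Precision}\label{sec:poly}

We now work in the polynomial regime, starting from a planar problem of constant depth.

\begin{lemma}\label{lm:grid}
The following problem is PPAD-hard. The input is a Boolean circuit of fixed constant depth and unbounded fan-in that computes $\chi:\{0,\dots,3^q-1\}^2\to\{-1,1\}^2$ from ternary digits. For $v=1,2$, it satisfies $\chi_v=-1$ where coordinate $v$ is $0$, and $\chi_v=1$ where that coordinate is $3^q-1$. The task is to find a $2\times2$ block of grid points on which neither $\chi_1$ nor $\chi_2$ is constant.
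\end{lemma}

At polynomial precision, $t$ and $s$ cannot hold grid coordinates. We store the coordinates in two families of $q$ variables $\zeta_i$ instead. Let $\tau=(2t-1)q$ for the first family and $\tau=(2s-1)q$ for the second, and set
\[
h_i=2\clip(\tau-i+1)-2\clip(-\tau-i+1),\qquad i=1,\dots,q.
\]
For $j=1,\dots,5$, the \emph{$j$th rounding} of a family is the ternary word with digits $\lfloor2\zeta_i+j/6\rfloor$, where digit $q$ is the most significant. Call $j$ \emph{bad} for the family if some $2\zeta_i+j/6$ is within $1/20$ of an integer.

We order ternary words by the reflected Gray code. The list for $q$ digits consists of three copies of the list for $q-1$ digits, prefixed by $0$, $1$ and $2$, with the middle copy reversed. Ranks run from $0$ to $3^q-1$. Digit $i$ of a word's rank equals digit $i$ of the word if an even number of higher digits are $1$. Otherwise it equals $2$ minus that digit.

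\begin{lemma}\label{lm:snake}
At a settled point, each family has at most one bad index, and the ranks of its five roundings differ by at most one. All five ranks are $0$ if $\tau\le-q$, and all are $3^q-1$ if $\tau\ge q$. In these two cases the family has no bad index.
\end{lemma}

\begin{proof}
We have $\partial_iE=1-2\zeta_i-h_i$. Stationarity gives the following.
\begin{itemize}
\item If $h_i=2$ then $2\zeta_i=2$. If $h_i=-2$ then $2\zeta_i=0$.
\item If $h_i\ge0$ then $2\zeta_i\in[0,1.01]\cup\{2\}$. If $h_i\le0$ then $2\zeta_i\in\{0\}\cup[0.99,2]$.
\end{itemize}
The first item settles the case $|\tau|\ge q$.

Let $0\le\tau<q$ and $i=\lfloor\tau\rfloor+1$. Positions below $i$ have $h=2$, so they round to $2$. Positions above $i$ have $h=0$, so there $2\zeta$ is within $0.01$ of an integer. Hence only position $i$ can vary between roundings or make an index bad. It makes at most one index bad, since the offsets are spaced $1/6$ apart. If it varies, the roundings are $(\pi,0,2,\dots,2)$ and $(\pi,1,2,\dots,2)$ for a common prefix $\pi$. These words are adjacent in the Gray code.

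For $-q<\tau<0$, the same argument gives the adjacent words $(\pi,1,0,\dots,0)$ and $(\pi,2,0,\dots,0)$.
\end{proof}

For each $j$, compute the bits $\clip(20(2\zeta_i+j/6-l))$ for $l=1,2$. Unless $j$ is bad, they encode the $j$th roundings exactly. Convert the two words to ranks, evaluate $\chi$, and project each output onto $[-1,1]$. Call the result $\chi^{(j)}$. This takes constant depth and polynomial coefficients: the conjunction of $l$ bits with sum $S$ is $[S-l+1]_+$, and their parity is $\tri(S)$. Put
\[
f=4\sum_{j=1}^5\chi^{(j)},\qquad\Lambda=20 .
\]
At a settled point with $t\le0$, the first rank is $0$ and at most one index is bad. Hence $f_1\le4(-4+1)<-\Lambda/3$. The other three boundary conditions of \textbf{Lemma \ref{lm:osc}} follow in the same way.

That lemma yields a settled point with $|f_1|,|f_2|\le3$. At least three indices are bad for neither family, and by \textbf{Lemma \ref{lm:snake}} their grid points lie in one $2\times2$ block. If $\chi_v$ were constant on this block, then $|f_v|\ge4(3-2)=4$. So the block is a solution. To find it, approximate $\zeta$ within $0.01$ and test the blocks around the five rounded points.

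\begin{theorem}\label{thm:poly}
Fix rationals $R_0>\eta>0$ and $\epsilon\in(0,1)$. There is a constant $C$ such that computing an $n^{-C}$-equilibrium is PPAD-complete for nearly homogeneous games with $n$ policies and a symmetric matrix.
\end{theorem}

\section{Policy Sets with Few Negative Eigenvalues}

We now give the matching algorithms for \textbf{Model A}. Let $B$ have at most $k$ negative eigenvalues, and let $R=\max(1,\max_{i,j}B_{ij})$. Deleting the policies that pay zero does not increase the number of negative eigenvalues. Shift the $c_i$ so that their maximum is $0$. Then round them to rationals within $\delta/8$, keeping that maximum.

\subsection{A Parametric Convex Program}

Let $\mu=\delta/8$. An approximate eigendecomposition gives a rational $n\times k$ matrix $V$ with $B+VV^T\succeq-\frac\mu2I$ and $\|V\|\le\sqrt{nR}+1$. For $k=0$, the matrix $V$ and the vector $z$ below are empty. For $\tau\in[0,R+\mu]$ and $z\in[-2nR,2nR]^k$, let $y(\tau,z)$ solve
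\[
\min_{y\ge0}\quad\tfrac12y^T(B+VV^T+\mu I)y-(c+\tau\mathbf 1+Vz)^Ty .
\]
This convex quadratic program can be solved exactly in polynomial time \cite{KTK}. Its optimality conditions are
\begin{equation}\label{eq:opt}
(By)_i-c_i+\mu y_i+\big(V(V^Ty-z)\big)_i\ge\tau,\qquad\text{with equality if }y_i>0 .
\end{equation}
Define the \emph{mass} $\Phi=\sum_iy_i/a((By)_i)$ and the \emph{residual} $|\Phi-1|+\|V^Ty-z\|$. The objective is $\mu/2$-strongly convex, so its minimizer is $2/\mu$-Lipschitz in the linear term. Since $y(0,0)=0$, the mass and the residual are Lipschitz in $(\tau,z)$ with constant $(2nR/(\epsilon\delta))^{O(1)}$.

\begin{lemma}\label{lm:res}
There is $\varrho=(\epsilon\delta/(2nR))^{O(1)}$ such that any rational $(\tau,z)$ with residual at most $\varrho$ gives a $\delta$-equilibrium in polynomial time.
\end{lemma}

\begin{proof}
Put $r_i=a((By)_i)$ and $\phi_i=y_i/(\Phi r_i)$. Then $\sum_i\phi_i=1$ and $G_\phi(r)_i=a((By)_i/\Phi)$. Since $\sum_iy_i\le\Phi$, we have $\|r-G_\phi(r)\|_\infty\le R\varrho$. By \textbf{Lemma \ref{lm:stable}}, the true exposures at $\phi$ are within $R\varrho+R^2\varrho/\epsilon^2$ of $By$.

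In \eqref{eq:opt} we have $0\le\mu y_i\le2\mu=\delta/4$, and the last term on the left has magnitude at most $\|V\|\varrho$. Rounding $c$ changed differences of costs by at most $\delta/4$. For $\varrho$ of the stated form, every policy in use is therefore within $3\delta/4$ of the least cost. Round $\phi$ to a sufficiently close rational profile with the same support.
\end{proof}

\subsection{Computing the Nash Equilibrium}

\noindent\textbf{Case $k=0$:}
At $\tau=0$ the mass is $0$. At $\tau=R+\mu$, apply \eqref{eq:opt} to a policy with $c_i=0$. This gives $(R+\mu)\sum_jy_j\ge R+\mu$, so the mass is at least $1$. Bisect on $\tau$, evaluating the mass within $\varrho/4$ and stopping when the estimate is within $\varrho/2$ of $1$. The mass need not be monotone, since bisection preserves a sign change of $\Phi-1$. By the Lipschitz bound, it stops after $O(\log(2nR/(\epsilon\delta)))$ steps.

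\medskip\noindent\textbf{Case $k\ge1$:}
Consider the game with the continuous costs $x_i(\phi)+\mu y_i(\phi)-c_i$. It has an exact equilibrium by Brouwer's theorem. Let $y^*$ be its vector of infected masses, and let $\tau^*\in[0,R+\mu]$ be its least cost. Then $y^*$ satisfies \eqref{eq:opt} at $(\tau^*,V^Ty^*)$, so the residual there is zero. By the Lipschitz bound, a grid with $(2nR/(\epsilon\delta))^{O(k+1)}$ points contains a point of residual at most $\varrho/2$. We test all grid points.

\begin{theorem}\label{thm:alg}
In Model A with positive semidefinite $B$, a $\delta$-equilibrium can be computed in time polynomial in the input length and $\log(1/\delta)$. If $B$ has at most $k$ negative eigenvalues, it can be computed in time $(2nR/(\epsilon\delta))^{O(k+1)}$ times a polynomial in the input length.
\end{theorem}

\section{Reciprocal Policy Sets over a Network}

Zhang and Kapoor extend their rank-one algorithm from one population to uniform networks. The first algorithm of \textbf{Theorem \ref{thm:alg}} has no such extension unless PPAD is solvable in polynomial time. The reason is that each node supplies its own feedback wire.

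Take $f$ from \eqref{eq:field}. Apply \textbf{Lemma \ref{lm:circuit}} in the exponential regime with $m=2$, $k=0$, $P=0$ and $\ell_v=f_v(t_1,t_2)$. The resulting matrix is positive definite. At the point yielded by a $\delta$-equilibrium, $f_v\ge1$ would force $t_v\le0$ and hence $f_v<0$. Likewise $f_v\le-1$ is impossible. So $\|f(t)\|_\infty<1$, and the rounding of Section \ref{sec:one} produces a fixed point of $F$.

\begin{theorem}\label{thm:net}
In Model B, computing a $\delta$-equilibrium with $\delta$ given in binary is PPAD-complete. This holds with two nodes, linear utilities, any fixed rational $\epsilon\in(0,1)$, and a positive definite transmission matrix.
\end{theorem}

\appendix
\section{Proofs}

\begin{proof}[Proof of \textbf{Lemma \ref{lm:stable}}]
The map $G=G_\phi$ is monotone and concave, and $G(0)=\epsilon\mathbf 1$. Hence $G(\lambda r)\le\lambda G(r)-(\lambda-1)\epsilon\mathbf 1$ for $\lambda\ge1$. Let $\varrho=\|r-G(r)\|_\infty$.

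Suppose that $\lambda=\max_ir_i/r_i^*$ exceeds $1$ and is attained at $i$. Then
\[
\lambda r_i^*=r_i\le G_i(\lambda r^*)+\varrho\le\lambda r_i^*-(\lambda-1)\epsilon+\varrho,
\]
so $\lambda-1\le\varrho/\epsilon$. Similarly, suppose that $\lambda=\max_ir_i^*/r_i$ exceeds $1$ and is attained at $i$. Then
\[
\lambda r_i=r_i^*\le G_i(\lambda r)\le\lambda(r_i+\varrho)-(\lambda-1)\epsilon,
\]
so $\lambda-1\le\lambda\varrho/\epsilon\le\varrho/\epsilon^2$. All coordinates are at most $1$, so the first claim follows.

If $r^*\le r\le\lambda r^*$, then $r^*\le G(r)\le(\lambda-(\lambda-1)\epsilon)r^*$. Thus each iteration multiplies $\lambda-1$ by at most $1-\epsilon$. The all-ones vector satisfies the hypothesis with $\lambda=1/\epsilon$.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma \ref{lm:circuit}}]
The gadget is that of \cite{FGHS}. We give the full argument because we also need its convexity and its dependence on depth.

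Rescale the gates by positive factors, compensating wherever they are used, so that $|b_j|\le1/2$ on the domain. Decrease $\omega$ accordingly. This changes no wire and no formal derivative of a wire. For each $v$, add an output gate with $b=\frac12\clip((1+\ell_v)/2)$.

Let $D_j$ be the depth of gate $j$, and let $D=\max_jD_j$. Treat each $u_j$ as a variable in $[0,1]$, and add a variable $\bar u_j\in[0,1]$. For small $\nu$, define
\[
Q=\sum_j\nu^{D_j}\Big[\tfrac12(u_j-\bar u_j-b_j)^2+u_j\bar u_j\Big]+\nu^{D+1}P .
\]
Below, $L$ does not depend on $\nu$.

\smallskip\emph{Convexity.} The bracket equals $\frac12(u_j^2+\bar u_j^2+b_j^2)-b_j(u_j-\bar u_j)$. In the Hessian with respect to $(u,\bar u)$, multiply the rows and columns of gate $j$ by $\nu^{-D_j/2}$. Since $b_j$ involves only gates of smaller depth, the result is the identity plus a matrix of norm at most $L\sqrt\nu$. The Hessian is therefore at least $\frac12\nu^DI$.

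Apply \textbf{Lemma \ref{lm:embed}} with $\xi=(u,\bar u,z)$, the output gates listed first, and $\sigma=\nu^{D+2}$. The exceptional variables are the $k$ coordinates of $z$. Consider the point yielded by an equilibrium.

\smallskip\emph{Values.} Define
\[
\pi_j=\nu^{D_j}(b_j-u_j+\bar u_j),\qquad g_j=\sum_l\pi_l\frac{\partial b_l}{\partial u_j}+\nu^{D+1}\frac{\partial P}{\partial u_j}.
\]
Then $|g_j|\le L\nu^{D_j+1}$, and
\[
\frac{\partial Q}{\partial u_j}=\nu^{D_j}(u_j-b_j)+g_j,\qquad\frac{\partial Q}{\partial\bar u_j}=\nu^{D_j}(\bar u_j+b_j).
\]
Stationarity gives
\[
u_j=\clip(b_j-\nu^{-D_j}g_j)\pm\sigma\nu^{-D_j},\qquad\bar u_j=\clip(-b_j)\pm\sigma\nu^{-D_j}.
\]
By induction on depth, every $u_j$ and $b_j$ is within $L\nu$ of its true value in the circuit at $(t,z)$. An output gate has true value $1/2$ if $\ell_v\ge1$, and $0$ if $\ell_v\le-1$. This proves (ii).

\smallskip\emph{Derivatives.} The arguments of $\clip$ above are less than $1$, so
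\[
\pi_j=\nu^{D_j}\big([b_j]_+-[b_j-\nu^{-D_j}g_j]_+\big)\pm2\sigma=\theta_jg_j\pm2\sigma
\]
for some $\theta_j\in[0,1]$. Both arguments of $[\cdot]_+$ are within $L\nu$ of the true $b_j$. For small $\nu$, the slopes can therefore be taken $\omega$-admissible.

Let dots denote formal derivatives in $z_i$ with these slopes. The definition of $g_j$ gives
\[
\frac{\partial Q}{\partial z_i}+\sum_jg_j\dot u_j=\sum_j\pi_j\dot b_j+\nu^{D+1}\dot P .
\]
Since $\pi_j\dot b_j=g_j\dot u_j\pm2\sigma|\dot b_j|$, we obtain $\nu^{-D-1}\partial Q/\partial z_i=\dot P\pm L\nu$. Evaluating $\dot P$ at the true gate values changes it by at most $L\nu$. As $\sigma\nu^{-D-1}=\nu$, (i) holds for small $\nu$.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma \ref{lm:grid}}]
We reduce from the PPAD-complete problem \textsc{End of Line} \cite{Pap,DGP}. Its input consists of Boolean circuits $S,P$ on bit strings, with $P(0)=0\ne S(0)$. A solution is a string $v$ with $P(S(v))\ne v$, or a string $v\neq0$ with $S(P(v))\ne v$. Call $(u,v)$ an \emph{arc} if $S(u)=v$ and $P(v)=u$. Loops are allowed.

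\smallskip\emph{Traces.} The trace of a computation lists the values of all gates, including the outputs, in topological order. Define binary strings of a common length $b$ by
\begin{align*}
\mathrm{in}(v)&=(v,\,0,\,\text{trace of $P$ on }v,\,\text{trace of $S$ on }P(v)),\\
\mathrm{out}(v)&=(v,\,1,\,\text{trace of $S$ on }v,\,\text{trace of $P$ on }S(v)),
\end{align*}
and read them as ternary numbers. The intervals $[\mathrm{in}(v),\mathrm{out}(v)]$ are disjoint.

Every digit after the prefix $v$ is determined by at most two earlier digits. If a string has prefix $v$, its first violation of these rules is its first difference from $\mathrm{in}(v)$, or from $\mathrm{out}(v)$ respectively. So it can be compared with both in constant depth. From $\mathrm{out}(u)$ or $\mathrm{in}(v)$ one can test in constant depth whether the corresponding arc exists. For an arc $(u,v)$, each of these two strings is obtained from the other by copying digits and changing the marker bit.

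\smallskip\emph{A flow.} Divide $[0,3^b]^2$ into unit cells, indexed by column and row. Send a unit of flow along each of the following paths of cells.
\begin{itemize}
\item For each $v\ne0$, go up column $0$ from row $\mathrm{in}(v)$ to row $\mathrm{out}(v)$. For $v=0$, enter through the bottom boundary and go up column $0$ to row $\mathrm{out}(0)$.
\item For each arc $(u,v)$, go in straight segments through
\[
(0,\mathrm{out}(u)),\quad(\mathrm{out}(u),\mathrm{out}(u)),\quad(\mathrm{out}(u),\mathrm{in}(v)),\quad(0,\mathrm{in}(v)).
\]
\end{itemize}
Paths may cross, but each side of a cell is crossed by at most one path. By the preceding paragraph, the flows across the four sides of a given cell can be computed in constant depth. A cell that does not conserve flow is $(0,\mathrm{in}(v))$ or $(0,\mathrm{out}(v))$ for a solution $v$. The last row and the last column carry no flow.

\smallskip\emph{An angle.} Define $\Theta:[0,3^b]^2\to\mathbb R/\mathbb Z$ as follows. It is $0$ at the corners of cells. Along each side of a cell, traversed counterclockwise, it increases linearly by the net outflow across that side. Adjacent cells agree on their common side. In a conserving cell, the corner values lift to integers consistent with these increments, and we interpolate bilinearly. Both partial derivatives then have magnitude at most $1$. In the interior of any other cell, set $\Theta=0$.

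Let $\Theta'(x,y)=\Theta(x,y)+\frac14\min(x,1)-\frac18$ and $q=b+3$. Label the grid point $(X,Y)$ by
\[
\chi=(\sign\sin2\pi\Theta',\ \sign\cos2\pi\Theta'),\qquad\text{evaluated at }(X/27,Y/27),
\]
with $\sign0=1$. Then reset $\chi_2=-1$ on the row $Y=0$.

A label depends only on the four flows of its cell, the last three digits of $X$ and $Y$, and whether the cell is in row $0$ or column $0$. So $\chi$ has constant depth. The boundary conditions hold because $\Theta'=-\frac18$ on the left, $\Theta'=\frac18$ on the right, and $|\Theta'|\le\frac18$ at the top.

\smallskip\emph{Solutions.} Every $2\times2$ block lies in one closed cell. Suppose that this cell conserves flow. Then the values of $\Theta'$ on the block lie in an interval of $\mathbb R/\mathbb Z$ of length at most $(\frac54+1)/27=\frac1{12}$. Such an interval cannot contain zeros of both the sine and the cosine. So the block is not a solution unless it meets the row $Y=0$.

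On that row, $\Theta'\in[-\frac78,-\frac18]$ modulo $1$. If $\chi_1$ is not constant on the block, the interval must therefore contain $-\frac12$. The cosine is then negative on the whole block, so $\chi_2$ is constant. Hence every solution block lies in a non-conserving cell, and the row of that cell identifies a solution of \textsc{End of Line}.
\end{proof}

\end{document}
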